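\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bar x}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Adam with Label Noise Can Turn a Wide Sigmoid Network\\ into an Associative Memory for Any Generic Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overparameterized autoencoders have been observed to store their training examples as attractors, and to do so far more often under RMSprop than under gradient descent. We prove that the optimizer alone can decide whether all examples are stored or none. Fix any finite set of distinct vectors with nonzero coordinates; their number, norms and correlations are unrestricted. We train both layers of a 1-hidden layer logistic network of sufficiently large width $m$, adding arbitrarily weak noise to the targets. The initial weights are independent, and the output weights are larger than usual by a factor of order $\log m$. For sufficiently small learning rate $\eta$, we show that with high probability: (1) Adam and RMSprop, with second-moment parameter $1-\eta^{7/4}$, make the network $m^{-1/5}$-Lipschitz on a ball of explicit radius around every example, throughout a window of $\Theta(\eta^{-2}\log m)$ steps; (2) after a final noise-free phase, every example is therefore an attractor, or, for a sequence encoder, every sequence is a stable limit cycle; (3) an autoencoder trained in the same way with SGD stores no example as an attractor.
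\end{abstract}

\section{Introduction}

An \emph{associative memory} returns a stored pattern when it is shown a corrupted copy. Classical models such as Hopfield's \cite{Hopfield} achieve this by design. Radhakrishnan, Belkin and Uhler \cite{RBU} found that ordinary training can achieve it too. They trained overparameterized networks $f_\theta:\R^d\to\R^d$ on the loss
\begin{equation}\label{eq:loss}
\mathcal L(\theta)=\frac12\sum_{i=1}^n |f_\theta(x^{(i)})-y^{(i)}|^2,
\end{equation}
where $y^{(i)}$ is either $x^{(i)}$ (\emph{autoencoding}) or the next example in a cycle (\emph{sequence encoding}). Iterating the trained map then recovered the training examples. They analyzed networks trained on a single example, and attributed the general phenomenon to an inductive bias of training that remained to be understood.

One of their experiments indicates where to look for this bias. On $100$ images, with the architecture and initialization scheme held fixed, gradient descent stored between $5$ and $34$ images, depending on the activation. For the same five activations, Adam stored between $30$ and $100$, and RMSprop stored at least $97$ \cite[Fig.~15]{RBU}. Their main experiments use Adam. This suggests that the optimizer is part of the storage mechanism.

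We identify such a mechanism and prove that it works for every finite set of distinct examples with nonzero coordinates. The model is a sufficiently wide logistic network with one hidden layer and a large random initialization of the output layer. It is trained with a small learning rate, slowly updated second moments and weak label noise. In a window of training times, Adam and RMSprop store all of the examples (Theorem~\ref{thm:adam}), whereas SGD from the same initial weights stores none (Theorem~\ref{thm:sgd}). The examples may outnumber the dimension, be linearly dependent, or lie very close together. To our knowledge, this is the first proof that the choice of optimizer can determine whether an autoencoder is an associative memory.

\head{Fitting the Data and Storing It Happen at Different Times.} In our setting all three optimizers first reach the same interpolating network, in which every example is an unstable fixed point. Label noise then causes a slow drift among interpolating networks. Under SGD, this drift vanishes as the width grows. Adam and RMSprop normalize each coordinate of the gradient, which cancels the dependence on both the width and the noise level. The hidden units then move at a speed of order one, and almost all of them saturate on the entire training set. The network becomes nearly constant around each example, although it never sees a corrupted input.

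\section{Related Work}

The closest result on memory is due to Jiang and Pehlevan \cite{JP}. They study sigmoid autoencoders in the Neural Tangent Kernel limit \cite{NTK} and obtain attractors for multiple examples when the input norm is large. The observation that saturation produces attractors is theirs. In their setting the scale of the data supplies the saturation. Here the data have any scale and the saturation is learned. Contractive and saturating autoencoders \cite{Rifai,GL} encourage the same behavior through explicit penalties.

Label noise is known to drive SGD toward minimizers with a small Hessian trace \cite{Blanc,Damian,LWA}. Li, Wen and Lyu \cite{LWL} showed that Adam instead reduces the sum of the square roots of the diagonal entries of the Hessian, and Zhang et al.\ \cite{ZWLL} study further scalings of its parameters. Proposition~\ref{prop:slow} below is a version of these results, and we claim no novelty for it. We include a proof because our hypotheses differ.

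Such results supply a differential equation, and our contribution is to determine where its solution goes. For Adam, this was done in \cite{LWL} for diagonal linear networks. For SGD, Blanc et al.\ \cite{Blanc} describe the stable points of sigmoid networks trained on one example. Gatmiry et al.\ \cite{Gatmiry} prove global convergence for linearly independent inputs, a frozen output layer, and a class of activations that excludes sigmoids. Ma and Ying \cite{MY} observed that flatness bounds the input Jacobian up to the norm of the first layer. In our setting that norm grows during training, so both quantities must be tracked.

\section*{Background from Dynamical Systems and Optimization}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\nabla f(x)$ for the Jacobian of a network with respect to its input.

\begin{definition}
A fixed point $x^*$ of $f$ is an \textbf{attractor} if the iterates of $f$ converge to $x^*$ from every point of some neighborhood of $x^*$. The points from which they converge form its \textbf{basin of attraction}. A periodic orbit of length $N$ is a \textbf{stable limit cycle} if its points are attractors of the $N$-fold composition of $f$.
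\end{definition}

As in \cite[Proposition 1]{RBU}, we require attractors to be stable. Thus a fixed point at which $\nabla f$ has spectral radius greater than $1$ is not an attractor.

\head{Optimizers.} Let $e(\theta)\in\R^{nd}$ collect the residuals $f_\theta(x^{(i)})-y^{(i)}$, and let $G(\theta)$ be its Jacobian with respect to $\theta$. With label noise of level $\sigma\in(0,1]$, the gradient at step $k$ is
\[
g_k=G(\theta_k)^T\big(e(\theta_k)+\sigma\xi_k\big),
\]
where the $\xi_k$ are i.i.d.\ bounded vectors with mean zero and identity covariance. By \emph{Adam} \cite{Adam} we mean the coordinatewise recursion
\begin{equation}\label{eq:adam}
\mu_{k+1}=\beta_1\mu_k+(1-\beta_1)g_k,\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,\qquad
\theta_{k+1}=\theta_k-\frac{\eta\,\mu_{k+1}}{\sqrt{v_{k+1}}+\epsilon},
\end{equation}
without bias correction, and with
\[
\mu_0=0,\qquad v_0=(1,\dots,1),\qquad \beta_1\in[0,1)\text{ fixed},\qquad \beta_2=1-\eta^{7/4},\qquad 0\le\epsilon\le\eta .
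\]
\emph{RMSprop} is the case $\beta_1=0$. \emph{SGD}, with or without momentum, is the same recursion with the denominator replaced by $1$. We measure training time by $t_k=k\eta^2/2$.

\head{Motion after Interpolation.} Call $\theta$ \emph{regular} if $G(\theta)$ has full row rank and no zero column. Let $D(\theta)$ be the diagonal matrix of the column norms of $G(\theta)$, and let $R=\tr D$. The \emph{slow flow} of Adam is
\begin{equation}\label{eq:slow}
\dot\theta=-D^{-1}\big(\nabla R-G^T\Lambda\big),\qquad \Lambda=(GD^{-1}G^T)^{-1}GD^{-1}\nabla R .
\end{equation}
The multiplier $\Lambda$ keeps $e(\theta)$ constant. The noise level does not appear in \eqref{eq:slow}.

\begin{prop}\label{prop:slow}
Let $e$ be smooth. Suppose that the gradient flow of $\mathcal L$ from $\theta_0$ converges to a regular point $\theta(0)$ with $e(\theta(0))=0$. Suppose also that the solution $\theta(t)$ of \eqref{eq:slow} exists and is regular on $[0,T]$, where $T\geq1$. Then, as $\eta\to0$, the iterates of Adam satisfy
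\[
\max_{1\le t_k\le T}|\theta_k-\theta(t_k)|\to0\ \text{ in probability},\qquad
\mathbb P\Big(\max_{1\le t_k\le T}|e(\theta_k)|\le\eta^{2/5}\Big)\to1 .
\]
The same holds for SGD, with \eqref{eq:slow} replaced by $\dot\theta=-\frac{\sigma^2}{2}\Pi_0\nabla|G|^2$, where $\Pi_0$ is the orthogonal projection onto $\ker G$.
\end{prop}

The proof is in Appendix~\ref{app:slow}. To remove the remaining residual, one can run noise-free gradient flow from $\theta_k$. We call its limit the \emph{finished network}. Near the compact path $\theta([0,T])$, the matrix $GG^T$ is uniformly positive definite. Hence the finished network exists, interpolates exactly, and has parameters within $O(\eta^{2/5})$ of $\theta_k$.

\section{Main Findings}\label{sec:main}

\head{Setting.} Fix distinct inputs $x^{(1)},\dots,x^{(n)}\in\R^d$, all of whose coordinates are nonzero, and arbitrary targets $y^{(i)}\in\R^d$. The network is
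\[
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\phi\big(w_j\cdot(x,1)\big),\qquad \phi(z)=\frac1{1+\exp(-z)},
\]
with $a_j\in\R^d$ and $w_j\in\R^{d+1}$. All weights are trained with the same learning rate. They are initialized independently, with $w_j\sim\mathcal N(0,\omega^2I)$ for any fixed $\omega>0$, and
\[
a_j=\alpha u_j,\qquad \alpha=K\log m .
\]
Here $K$ is a constant, and the entries of $u_j$ are uniform on $[-2,-1]\cup[1,2]$.

Two numbers determine the radius of recall that we can guarantee. Put $\bx_i=(x^{(i)},1)$. Call $s\in\{\pm1\}^n$ a \emph{pattern} if some $w$ satisfies $s_i\,w\cdot\bx_i>0$ for all $i$. Define
\[
\gamma=\min_{\text{patterns }s}\ \max_{|w|=1}\ \min_i\ s_i\,w\cdot\bx_i,\qquad
\chi=\max_{i,l,l'}\frac{|\bx_{il}|}{|\bx_{il'}|},\qquad r_*=\frac{\gamma}{\sqrt\chi}.
\]
There are finitely many patterns, so $r_*>0$.

\head{Adam and RMSprop Store Every Example.}

\begin{theorem}\label{thm:adam}
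In the setting above, let $0<r<r_*$. There are constants $K_0>0$ and $c_0\in(0,1]$ such that, for each fixed $K>K_0/c_0$, the initialization has the following property with probability tending to $1$ as $m\to\infty$.

For every $\sigma\in(0,1]$ and $\beta_1\in[0,1)$, with probability over the label noise tending to $1$ as $\eta\to0$, the iterates \eqref{eq:adam} satisfy
\[
|f_{\theta_k}(x^{(i)})-y^{(i)}|\le\eta^{2/5}\qquad\text{and}\qquad
\sup_{|x-x^{(i)}|\le r}\|\nabla f_{\theta_k}(x)\|\le m^{-1/5}
\]
for all $i$ and all $k$ with $K_0\log m\le t_k\le c_0K\log m$. The corresponding finished networks interpolate exactly and satisfy the same Jacobian bound.
\end{theorem}

\begin{corollary}\label{cor:memory}
Suppose the conclusion of Theorem~\ref{thm:adam} holds, and let $f$ be one of the finished networks.
\begin{enumerate}
\item If $y^{(i)}=x^{(i)}$ for all $i$, every example is an attractor of $f$, and its basin contains the ball of radius $r$ around it.
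\item If the targets are a permutation of the inputs, every cycle of the permutation is a stable limit cycle of $f$. It attracts all points within distance $r$ of its elements.
\end{enumerate}
In both cases each iteration divides the error by at least $m^{1/5}$.
\end{corollary}

\begin{proof}
If $|x-x^{(i)}|\le r$, then $|f(x)-y^{(i)}|\le m^{-1/5}|x-x^{(i)}|$. Apply this repeatedly.
\end{proof}

Without finishing, the contraction mapping theorem gives the same attractors and cycles, displaced by at most $2\eta^{2/5}$.

\medskip\noindent\emph{Example.} Let the inputs be orthogonal vectors in $\{\pm1\}^d$. Then $\chi=1$, and the unit vector $w=\big(\sum_i s_ix^{(i)},0\big)/\sqrt{nd}$ shows that $\gamma\ge\sqrt{d/n}$. The trained autoencoder therefore corrects every set of fewer than $d/(4n)$ flipped signs.

\head{SGD from the Same Initialization Stores None.}

\begin{theorem}\label{thm:sgd}
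In the same setting, let $y^{(i)}=x^{(i)}$, and fix $K>0$ and $L\geq1$. With probability tending to $1$ as $m\to\infty$, the initialization has the following properties.
\begin{enumerate}
\item Gradient flow converges to an interpolating network $f$ for which $\nabla f(x^{(i)})$ has spectral radius greater than $L$ for every $i$.
\item For every $\sigma\in(0,1]$ and $\beta_1\in[0,1)$, with probability tending to $1$ as $\eta\to0$, the same lower bound holds for all SGD iterates with $1\le t_k\le K\log m$, and for their finished networks.
\end{enumerate}
\end{theorem}

\head{Remarks on the Initialization.} Output weights shrink under the slow flow. The factor $\log m$ lets them survive for the time that saturation takes. It also makes the initial network steep, and Theorem~\ref{thm:sgd} shows that SGD does not remove this steepness. The theorem does not say that SGD fails from every initialization. It shows that the attractors of Corollary~\ref{cor:memory} are created by the optimizer, since Adam passes through the same unstable interpolant first.

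\section{Theoretical Analysis}\label{sec:analysis}

We describe the two main steps and deduce Theorem~\ref{thm:adam} from them. The remaining proofs are in Appendices~\ref{app:unit}--\ref{app:slow}. Positive constants $c,C$ may change from line to line. They may depend on the data, $\omega$ and $r$, but not on $m$ or $K$. Terms $o(1)$ refer to $m\to\infty$ with $K$ fixed.

\head{The Equations of One Hidden Unit.} For $w\in\R^{d+1}$, define
\[
h_i=\phi(w\cdot\bx_i),\qquad p_i=\phi'(w\cdot\bx_i),\qquad
\rho_l=\Big(\sum_{i=1}^n p_i^2\bx_{il}^2\Big)^{1/2},\qquad \rho=\sum_{l=1}^{d+1}\rho_l .
\]
Since no coordinate of the data vanishes, each $\rho_l$ is comparable to $\rho_{d+1}=|p|$. In particular $p_i\le\rho$, and $\rho$ is small exactly when the unit is saturated on every example.

The column of $G$ belonging to an entry of $a_j$ has norm $m^{-1/2}|h(w_j)|$. The column belonging to $w_{jl}$ has norm $m^{-1/2}|a_j|\rho_l(w_j)$. Therefore
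\[
R=m^{-1/2}\sum_j\big(d\,|h(w_j)|+|a_j|\,\rho(w_j)\big).
\]
View $\Lambda$ as a $d\times n$ matrix with columns $\lambda_i$. Write $a=\alpha u$ at all times, and put $\hat u=u/|u|$. The powers of $m$ in \eqref{eq:slow} cancel, and each unit $q=(u,w)$ solves
\begin{equation}\label{eq:unit}
\dot u=\frac{\Lambda h-\rho\,\hat u}{\alpha|h|},\qquad
\dot w_l=-\frac{\partial_l\rho}{\rho_l}+\sum_i(\hat u\cdot\lambda_i)\frac{p_i\bx_{il}}{\rho_l}-\frac{d\,\partial_l|h|}{\alpha|u|\rho_l}.
\end{equation}
The units interact only through $\Lambda$. When $\Lambda$ and $1/\alpha$ are small, the leading term of $\dot w$ is
\[
b(w)=-Q\,\nabla\log\rho,\qquad Q=\diag(\rho/\rho_l)\succeq I .
\]

\head{Proof that Most Starting Points Lead to Saturation.} The field $b$ decreases $\log\rho$, but it can stall when the hyperplane of the unit passes through a training example. We show that the flow expands volume wherever it stalls. Units move at bounded speed, so only an exponentially small set of them can stall for long. Let
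\[
\Omega_0=\{(u,w):\tfrac34\le|u|\le2\sqrt d+\tfrac14\},\qquad \Omega=\{(u,w):\tfrac12\le|u|\le3\sqrt d\}.
\]

\begin{lemma}\label{lem:unit}
There are $\delta_0,c_0,c_1\in(0,1]$ with the following property. Let $\alpha\ge1/\delta_0$ and $t\le c_0\alpha$, and let $\Lambda$ be any continuous path on $[0,t]$ with $|\Lambda|\le\delta_0$. Then solutions of \eqref{eq:unit} that start in $\Omega_0$ stay in $\Omega$ and have speed at most $C$. Moreover:
\begin{enumerate}
\item[(a)] Once $\rho\le1/8$, the value of $\rho$ decreases and the signs of the $w\cdot\bx_i$ do not change.
\item[(b)] The starting points in $\Omega_0$ with $|w(0)|\le1+t$ and $\rho(w(t))>\exp(-c_1t)$ form a set of Lebesgue measure at most $C\exp(-c_1t)$.
\end{enumerate}
\end{lemma}

\head{Proof that Almost All Units of the Network Saturate.} An unsaturated unit can contribute about $m^{-1/2}$ to the Jacobian. We therefore need far fewer than $\sqrt m$ exceptions, which is more than a law of large numbers provides. The difficulty is that $\Lambda$ depends on all the units, and stalled units are exponentially sensitive to it. We use the smoothness of $\Lambda$ in time. Its possible paths have small metric entropy, so Lemma~\ref{lem:unit} can be applied to all of them at once.

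\begin{prop}\label{prop:network}
Fix $K>0$ and let $T=c_0\alpha$. With probability tending to $1$ as $m\to\infty$, the hypotheses of Proposition~\ref{prop:slow} for Adam hold on $[0,T]$. Moreover, uniformly for $t\le T$, all units lie in $\Omega$ and satisfy $|w_j(t)|\le C(\log m+t)$, we have $|\Lambda(t)|=o(1)$, and
\begin{equation}\label{eq:count}
\#\{j:\rho(w_j(t))>C\exp(-c_1t)\}\le Cm\exp(-c_1t)+m^{1/4}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
Work on the event of Proposition~\ref{prop:network}. Let $T_1=c_1^{-1}\log m$; we will take $K_0\ge1/c_1$, so that $T_1\le T$. By \eqref{eq:count}, all but $2m^{1/4}$ units satisfy $\rho\le C/m$ at time $T_1$. Call these units good. By Lemma~\ref{lem:unit}(a), they keep this bound until time $T$.

Consider a good unit after time $T_1$, and put $z=\nabla\log\rho$. Since $|1-2h_i|=1-O(1/m)$ for all $i$, inequality \eqref{eq:grad} in Appendix~\ref{app:unit} gives $|z|\ge\gamma-o(1)$. The condition number of $Q$ is at most $\chi$. Multiplying the inequalities $z^TQz\ge\lambda_{\min}(Q)|z|^2$ and $z^TQz\ge|Qz|^2/\lambda_{\max}(Q)$ gives $z^TQz\ge|z||Qz|/\sqrt\chi$. As $\dot w=-Qz+o(1)$ and $|Qz|\ge|z|$, for large $m$ we obtain
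\[
\frac{d}{dt}\big(\log\rho+r|w|\big)\le-\Big(\frac{|z|}{\sqrt\chi}-r\Big)|Qz|+o(1)\le-\frac{\gamma(r_*-r)}2 .
\]
At time $T_1$, the quantity $\log\rho+r|w|$ is at most $C\log m$. Hence there is $K_0$, independent of $K$, such that every good unit satisfies $\rho\exp(r|w|)\le1/m$ for $K_0\log m\le t\le T$.

Let $|x-x^{(i)}|\le r$. Because $|(\log\phi')'|\le1$, a good unit has $\phi'(w\cdot(x,1))\le p_i\exp(r|w|)\le1/m$ at these times. For the other units we use $\phi'\le1$. It follows that
\[
\|\nabla f_{\theta(t)}(x)\|\le m^{-1/2}\max_j\big(|a_j||w_j|\big)\,(1+2m^{1/4})\le m^{-1/4+o(1)} .
\]
This is less than $\frac12m^{-1/5}$ for large $m$. Now fix $m$ and the initialization, and let $\eta\to0$. Proposition~\ref{prop:slow} and continuity in $\theta$ give the claims for the iterates and for the finished networks.
\end{proof}

\section{Discussion}

\head{Inductive Biases.} In our setting, memory is a by-product of the way adaptive methods respond to noise. The leading term of \eqref{eq:unit} does not involve the targets. It pushes each hyperplane away from the training inputs, much as gradient descent on an exponential loss increases a margin \cite{Soudry}, except that each unit chooses its own labels. This is why a single argument covers both autoencoders and sequence encoders.

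\head{Limitations.} The width must be large in terms of the data, and the learning rate must then be small. We give no explicit bounds for either. The result covers a window of training times, whose length is proportional to the initial output scale. It guarantees recall near each example and does not exclude spurious attractors elsewhere.

\head{Noise-Free Training and Depth.} The experiments of \cite{RBU} use deep networks, other activations and no added noise, so our theorems do not cover them. Full-batch RMSprop oscillates persistently, and Cohen et al.\ \cite{Cohen} give heuristic and numerical evidence that these oscillations reduce curvature. Since the flow \eqref{eq:slow} does not depend on the noise level, it is natural to ask whether such oscillations can replace label noise in Theorem~\ref{thm:adam}. We leave this question open, together with the extension to deep networks.

\appendix

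\section{Proof of Lemma \ref{lem:unit}}\label{app:unit}

Put $\kappa_i=1-2h_i$. Then
\[
p_i=h_i(1-h_i)=\tfrac14(1-\kappa_i^2),\qquad \nabla h_i=p_i\bx_i,\qquad \nabla p_i=p_i\kappa_i\bx_i .
\]

\head{Bounded Derivatives.} The functions $h_i$, $h_i/|h|$ and $p_i/\rho_l$ are bounded on $\R^{d+1}$. By the identities above, their partial derivatives are polynomials in these same functions. The right side of \eqref{eq:unit} is also such a polynomial, with coefficients that are smooth in $u\ne0$. For example,
\[
\frac{\rho}{|h|}=\sum_{i,l}\bx_{il}^2\,\frac{p_i}{\rho_l}\,(1-h_i)\,\frac{h_i}{|h|},\qquad
\frac{\partial_l|h|}{\rho_l}=\sum_i\bx_{il}\,\frac{h_i}{|h|}\,\frac{p_i}{\rho_l}.
\]
So for $|\Lambda|\le1\le\alpha$, the vector field in \eqref{eq:unit} and its derivatives of each order are bounded on $\Omega$. It differs from $(0,b(w))$ by $O(|\Lambda|+1/\alpha)$ in the $C^1$ norm. Since $|\dot u|\le C/\alpha$, we can choose $c_0$ so that $u$ moves by at most $1/8$ in time $c_0\alpha$. This proves the first assertion. Whenever we apply Gronwall's inequality, we extend the fields beyond $\Omega$ by a smooth cutoff in $u$.

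\head{Descent.} Differentiating $\rho_l$ gives
\[
\nabla\rho_l=\sum_i\frac{p_i^2\bx_{il}^2}{\rho_l}\kappa_i\bx_i,\qquad
\nabla\log\rho=\sum_i\pi_i\kappa_i\bx_i,\qquad \pi_i=\frac1\rho\sum_l\frac{p_i^2\bx_{il}^2}{\rho_l}.
\]
The weights $\pi_i$ sum to $1$ and are comparable to $p_i^2/|p|^2$. Let $\nu=\sum_i\pi_i|\kappa_i|$, so that $|\nabla\rho_l|\le C\nu\rho$.

By perturbing $w$ slightly, we find a pattern $s$ with $s_i\,w\cdot\bx_i\ge0$ for all $i$. Then $\kappa_i=-s_i|\kappa_i|$. Taking the inner product of $\nabla\log\rho$ with a unit vector of largest margin for $s$ yields
\begin{equation}\label{eq:grad}
|\nabla\log\rho|\ge\gamma\nu\ge\gamma\min_i|1-2h_i| .
\end{equation}
Since $Q\succeq I$ and $\nabla\log\rho$ is bounded, solutions of \eqref{eq:unit} satisfy
\begin{equation}\label{eq:descent}
\frac d{dt}\log\rho\le-\gamma^2\nu^2+C\delta_0 .
\end{equation}
If $\rho\le1/8$, then $\kappa_i^2\ge1/2$ for all $i$. In that case no $w\cdot\bx_i$ vanishes, and the right side of \eqref{eq:descent} is negative for small $\delta_0$. This proves (a).

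\head{Expansion of Volume.} A second differentiation gives
\[
\partial_l^2\rho_{l'}=\sum_i\frac{p_i^2\bx_{il}^2\bx_{il'}^2}{2\rho_{l'}}(5\kappa_i^2-1)-\frac{(\partial_l\rho_{l'})^2}{\rho_{l'}} .
\]
Therefore
\[
\dv b=\sum_l\Big(-\frac{\partial_l^2\rho}{\rho_l}+\frac{\partial_l\rho\,\partial_l\rho_l}{\rho_l^2}\Big)
\ge\frac12\sum_{i,l,l'}\frac{p_i^2\bx_{il}^2\bx_{il'}^2}{\rho_l\rho_{l'}}-C\nu\ge\frac12-C\nu\ge\frac14-C^2\nu^2 .
\]
For the second inequality we kept only the terms with $l=l'=d+1$. Combine this with \eqref{eq:descent} and decrease $\delta_0$ if needed. There is then a constant $C_1>0$ such that, along every solution, the divergence of the full field \eqref{eq:unit} in $(u,w)$ is at least
\[
\frac18+C_1\frac d{dt}\log\rho .
\]
Let $c_1=\min\{1/32,\,1/(16C_1)\}$, and let $\mathcal S$ be the set in (b). The function $\rho$ is bounded above. By Liouville's formula, the time-$t$ map therefore has Jacobian determinant at least
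\[
c\exp(t/8-C_1c_1t)\ge c\exp(t/16)
\]
on $\mathcal S$. This map is injective. It sends $\mathcal S$ into $\Omega\cap\{|w|\le C(1+t)\}$, whose volume is at most $C(1+t)^{d+1}$. Hence $\mathcal S$ has volume at most $C(1+t)^{d+1}\exp(-t/16)$, which proves (b). \qed

\section{Proof of Proposition \ref{prop:network}}\label{app:network}

We write $\av{\cdot}$ for the average over the $m$ units, and use two facts about the data. Choose a direction along which the inputs have distinct projections.
\begin{enumerate}
\item[(F1)] There are $n$ patterns whose indicator vectors $(\mathbf 1\{s_i=1\})_{i\le n}$ are linearly independent. Indeed, thresholding the projections gives a triangular matrix.
\item[(F2)] The functions $p_1,\dots,p_n$ of $w$ are linearly independent. Indeed, varying only the bias gives distinct translates of $\phi'$, and the Fourier transform shows that these are independent.
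\end{enumerate}

\head{Step 1: Reaching an Interpolant.} If $w$ has pattern $s$, each entry of $h(w)$ is within $2\rho(w)$ of the corresponding entry of the indicator vector of $s$. Fix a small constant $\bar\rho\le1/8$. Call a unit an \emph{anchor} if initially it has one of the $n$ patterns in (F1) and $\rho<\bar\rho/2$. For each pattern this is a nonempty open condition on $w$. Also $\E|e(\theta_0)|^2\le C\alpha^2$. Hence, with probability tending to $1$, each of the $n$ patterns has at least $cm$ anchors, $|e(\theta_0)|\le\alpha^2$, and $\max_j|w_j|\le\log m$.

If $\bar\rho$ is small enough, then as long as the anchors keep their patterns and satisfy $\rho\le\bar\rho$,
\begin{equation}\label{eq:anchors}
\av{hh^T}\succeq cI .
\end{equation}
View $e$ as a $d\times n$ matrix with columns $e_i$. Gradient flow, in its own time $\tau$, reads
\begin{equation}\label{eq:gf}
\frac{du}{d\tau}=-\frac{e\,h}{\alpha\sqrt m},\qquad \frac{dw}{d\tau}=-\frac{\alpha}{\sqrt m}\sum_i(u\cdot e_i)\,p_i\bx_i ,
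\end{equation}
and $de/d\tau=-GG^Te$. We use the standard argument of \cite{Du}. While \eqref{eq:anchors} holds, the output layer alone gives $GG^T\succeq cI$, so $|e|\le\alpha^2\exp(-c\tau)$. Each unit then moves by at most $C\alpha^3m^{-1/2}$ in total. By continuity, the anchor conditions hold for all $\tau$. The flow thus converges to a regular interpolant $\theta(0)$ whose units lie in $\Omega_0$.

\head{Step 2: The Multiplier.} The slow flow keeps $\av{uh^T}$ constant. Let $\psi(q)$ be the time derivative of $uh^T$ under \eqref{eq:unit} with $\Lambda=0$. Then $M\Lambda=-\av\psi$, where $M=(\alpha\sqrt m)^{-1}GD^{-1}G^T$ has the quadratic form
\begin{equation}\label{eq:M}
\Lambda\cdot M\Lambda=\frac1\alpha\av{\frac{|\Lambda h|^2}{|h|}}+\av{\sum_l\frac{\big(\sum_i(u\cdot\lambda_i)p_i\bx_{il}\big)^2}{|u|\rho_l}} .
\end{equation}
Every term of $\psi$ is $\rho$ or some $p_i$, multiplied by a function with bounded derivatives. Hence $|\psi|+|\nabla\psi|\le C\rho$ on $\Omega$. Under \eqref{eq:anchors} we get
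\begin{equation}\label{eq:late}
\|M^{-1}\|\le C\alpha,\qquad |\Lambda|\le C\alpha\av\rho .
\end{equation}

At early times we need to use cancellation in $\av\psi$. Let $\tilde q_j(t)$ solve \eqref{eq:unit} with $\Lambda=0$, starting from the random initialization of unit $j$. These processes are i.i.d., and their law is invariant under $u\mapsto-u$, while $\psi$ is odd in $u$. Apply Hoeffding's inequality on a time grid of mesh $1/m$. With probability tending to $1$, it gives $|\av{\psi(\tilde q(t))}|\le\alpha m^{-1/2}$ for all $t\le T$. Put
\[
\Delta(t)=\max_j|q_j(t)-\tilde q_j(t)|,\qquad A(t)=\|M^{-1}\|\av\rho .
\]
Since $\log\rho$ is Lipschitz, as long as $\Delta\le m^{-1/4}$ and \eqref{eq:anchors} holds,
\begin{equation}\label{eq:early}
|\Lambda|\le CA\Delta+C\alpha^2m^{-1/2}.
\end{equation}
By Step 1, $\Delta(0)\le C\alpha^3m^{-1/2}$, so $|\Lambda(0)|=o(1)$.

Let $t^*$ be the supremum of the times in $[0,T]$ up to which the slow flow exists, is regular, and satisfies $|\Lambda|\le\delta_0$. Up to this time Lemma~\ref{lem:unit} applies to every unit. The units stay in $\Omega$ and have bounded speed, and part (a) preserves \eqref{eq:anchors}. So the solution stays in a compact set of regular points and extends past $t^*$. It remains to prove \eqref{eq:count} and $|\Lambda|=o(1)$ on $[0,t^*]$, since the second statement forces $t^*=T$.

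\head{Step 3: Counting Unsaturated Units.} The trajectory of a unit is determined by its initialization and two \emph{controls}: the path $e(\tau)$ in \eqref{eq:gf} and the path $\Lambda(t)$ in \eqref{eq:unit}.

Both controls are smooth. The quantities $M$, $\av\psi$ and $\alpha^{-2}GG^T$ are averages of functions whose derivatives of each order are bounded on $\Omega$. Differentiate $\Lambda=-M^{-1}\av\psi$ and $de/d\tau=-GG^Te$ repeatedly, using \eqref{eq:late}. By induction, for each $\ell$ there is a constant $C_\ell$ such that the first $\ell$ time derivatives of both controls are at most $\alpha^{C_\ell}$. For $\Lambda$ this holds on $[0,t^*]$.

Let $N$ be a large integer, to be chosen in terms of $K$, and put $\delta=m^{-N}$ and $\ell=8N$. For an integer $t\le T$, let $\mathcal C_t$ be the deterministic class of all pairs of paths, $e$ on $[0,\alpha^2]$ and $\Lambda$ on $[0,t]$, that satisfy these derivative bounds together with $|e|\le\alpha^2$ and $|\Lambda|\le\delta_0$. We use the classical entropy estimate for smooth functions \cite{KT}. Split time into intervals of length $c(\delta\alpha^{-C_\ell})^{1/\ell}$, and round the Taylor coefficients of order less than $\ell$ on each interval. This shows that $\mathcal C_t$ contains a $\delta$-net for the uniform norm with at most $\exp(m^{1/8+o(1)})$ elements.

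Fix one element of the net. Starting from the random initialization, drive every unit by \eqref{eq:gf} for time $\alpha^2$ and then by \eqref{eq:unit} for time $t$, using these fixed controls. The resulting \emph{model units} are i.i.d. The first stage moves points by $O(\alpha^5m^{-1/2})$ and has Jacobian determinant $1+o(1)$. After it, a model unit lies in $\Omega_0$, has density at most $C$, and has $|w|>1+t$ with probability at most $C\exp(-t)$. By Lemma~\ref{lem:unit}(b), it ends with $\rho>\exp(-c_1t)$ with probability at most $C\exp(-c_1t)$.

A binomial variable $X$ satisfies $\mathbb P(X\ge x)\le2^{-x}$ whenever $x\ge6\,\E X$. So, except with probability $2^{-m^{1/4}}$, at most $Cm\exp(-c_1t)+m^{1/4}$ model units end with $\rho>\exp(-c_1t)$. By a union bound, with probability tending to $1$ this holds for all integers $t\le T$ and all elements of the nets.

Now let $t\le t^*$ be an integer. The true controls belong to $\mathcal C_t$, so they are within $\delta$ of an element of the net. Gradient flow after time $\alpha^2$ moves each unit by less than $\delta$, because $|e|\le\alpha^2\exp(-c\tau)$. By Gronwall's inequality, each true unit at time $t$ is within
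\[
C\delta\exp(CT)=Cm^{Cc_0K-N}
\]
of its model unit. Choose $N$ so that this tends to zero. Since $\log\rho$ is Lipschitz, \eqref{eq:count} follows at integer times. Bounded speed extends it to all $t\le t^*$. In particular,
\begin{equation}\label{eq:meanrho}
\av\rho\le C\big(\exp(-c_1t)+m^{-3/4}\big)\qquad\text{for }t\le t^* .
\end{equation}

\head{Step 4: The Multiplier Stays Small.} All times below are restricted to $[0,t^*]$. Let $T_0=2c_1^{-1}\log\alpha$. For $t\ge T_0$, inequalities \eqref{eq:late} and \eqref{eq:meanrho} give $|\Lambda|=o(1)$.

For $t\le T_0$, and as long as $\Delta\le m^{-1/4}$, the function $\Delta$ grows at rate at most $C(\Delta+|\Lambda|)$. Since $\exp(CT_0)=m^{o(1)}$, inequality \eqref{eq:early} and Gronwall's inequality give
\begin{equation}\label{eq:gronwall}
\Delta(t)\le m^{-1/2+o(1)}\exp\Big(C_2\int_0^tA\Big)
\end{equation}
for a constant $C_2$. We split the integral at a time $T'$ that depends on $K$ but not on $m$. By \eqref{eq:late} and \eqref{eq:meanrho}, the times after $T'$ contribute at most $CK\exp(-c_1T')\log m+o(1)$ to the exponent. Choose $T'$ so that this is at most $\frac1{10}\log m$ for large $m$.

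On $[0,T']$ we use the second term of \eqref{eq:M}. There, every unit is within $o(1)$ of the solution of $\dot u=0$, $\dot w=b(w)$ with the same initialization. By the law of large numbers and equicontinuity, that term converges in probability, uniformly on $[0,T']$, to a deterministic quadratic form that is continuous in $t$. Keeping only $l=d+1$ shows that this form is at least
\[
\E\,\frac{\big(\sum_i(u\cdot\lambda_i)\,p_i(w(t))\big)^2}{|u|\,|p(w(t))|}.
\]
Here $w(t)$ is independent of $u$. It has full support, because the flow of $b$ consists of homeomorphisms of $\R^{d+1}$. If the expectation vanishes, (F2) gives $u\cdot\lambda_i=0$ almost surely for all $i$, and hence $\Lambda=0$. The limiting form is therefore uniformly positive definite on $[0,T']$. With probability tending to $1$, the function $A$ is bounded there by a constant independent of $m$.

Thus \eqref{eq:gronwall} gives $\Delta\le m^{-2/5+o(1)}$, and by continuity the restriction $\Delta\le m^{-1/4}$ holds up to time $T_0$. Since $A\le C\alpha$, inequality \eqref{eq:early} now gives $|\Lambda|=o(1)$ for $t\le T_0$. This completes the proof. \qed

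\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

Fix $i$, and let $w^\circ$ denote the first $d$ coordinates of $w$. The spectral radius of $\nabla f_\theta(x^{(i)})$ is at least $|F(\theta)|/d$, where
\[
F(\theta)=\tr\nabla f_\theta(x^{(i)})=m^{-1/2}\sum_jp_i(w_j)\,a_j\cdot w_j^\circ .
\]

\head{Gradient Flow.} By Step 1 of Appendix~\ref{app:network}, with probability tending to $1$ the flow converges to an interpolant $\theta(0)$, and each unit moves by at most $m^{-1/2+o(1)}$. Along the flow,
\[
\frac{de}{d\tau}=-GG^Te,\qquad \frac{dF}{d\tau}=-(G\nabla F)\cdot e .
\]
Both $GG^T$ and $G\nabla F$ are averages over units. The hidden-layer terms carry a factor $\alpha^2$, and the output-layer terms do not. Apart from this factor, the averaged functions and their gradients are $O(1+|w|)$. By the law of large numbers, $\alpha^{-2}GG^T$ and $\alpha^{-2}G\nabla F$ converge in probability, uniformly in $\tau$, to deterministic limits $H_\infty$ and $z_\infty$. The quadratic form of $H_\infty$ is
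\[
\Lambda\mapsto\E\Big|\sum_{i'}(u\cdot\lambda_{i'})\,p_{i'}(w)\,\bx_{i'}\Big|^2,
\]
which is positive definite by (F2). Hence, with probability tending to $1$, we have $\alpha^2\int_0^\infty|e|\,d\tau\le C|e(\theta_0)|$. Also $|e(\theta_0)|=O_{\mathbb P}(\alpha)$. Integrating the two equations gives
\[
F(\theta(0))=F(\theta_0)-z_\infty\cdot H_\infty^{-1}e(\theta_0)+o_{\mathbb P}(\alpha).
\]
In terms of the initial weights, there is therefore a deterministic $d\times n$ matrix $Z$ such that
\[
\frac{F(\theta(0))}{\alpha}=\frac1{\sqrt m}\sum_ju_j\cdot\big(p_i(w_j)w_j^\circ-Zh(w_j)\big)+o_{\mathbb P}(1).
\]
The summands are i.i.d., centered, and have finite variance. The variance is positive, because $Zh(w)$ is bounded while $p_i(w)w^\circ$ is unbounded on the hyperplane $w\cdot\bx_i=0$. By the central limit theorem, $F(\theta(0))/\alpha$ converges in law to a nondegenerate Gaussian. So $|F(\theta(0))|\to\infty$ in probability. A union bound over $i$ proves part 1.

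\head{SGD.} We have
\[
|G|^2=\av{d\,|h|^2+|a|^2\textstyle\sum_{i'}p_{i'}^2|\bx_{i'}|^2}.
\]
While the units lie in $\Omega$, the gradient of this function with respect to $\theta$ has norm at most $C\alpha^2m^{-1/2}$. So the slow flow of SGD moves the whole parameter vector by at most $C\alpha^3m^{-1/2}$ in time $\alpha=K\log m$. In particular, it stays in $\Omega$, preserves \eqref{eq:anchors}, and remains regular. Along it $|\nabla F|\le m^{o(1)}$, so $F$ changes by $o(1)$. Part 2 follows from Proposition~\ref{prop:slow} and the continuity of $F$. \qed

\section{Proof of Proposition \ref{prop:slow}}\label{app:slow}

In this appendix the network is fixed, constants may depend on it, and $\eta\to0$. Let $P_k=\diag\big(1/(\sqrt{v_k}+\epsilon)\big)$ for Adam and $P_k=I$ for SGD. Let $U$ be a compact neighborhood of $\theta([0,T])$ consisting of regular points. Let $\mathcal I\subset(0,\infty)$ be a compact interval whose interior contains $1$ and all diagonal entries of $\sigma^2D^2$ on $U$.

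We stop the process if the parameters leave a fixed large ball containing $U$ and the gradient flow path, or if an entry of $v_k$ leaves $\mathcal I$. Two more stopping rules are added below. The proof shows that, with probability tending to $1$, none of them applies before time $T$.

\head{Step 1: Removing Momentum.} Put $\vartheta_k=\theta_k-\eta\frac{\beta_1}{1-\beta_1}P_k\mu_k$. This vector is determined by the noise before step $k$, and $\vartheta_k-\theta_k=O(\eta)$. Since $P_{k+1}-P_k=O(\eta^{7/4})$, the increment $X=\vartheta_{k+1}-\vartheta_k$ equals $-\eta P_kg_k+O(\eta^{11/4})$.

From now on $e=e_k$ and $G$ are evaluated at $\vartheta_k$, and we write $P=P_k$ and $H=GPG^T$. Expanding $g_k$ around $\vartheta_k$ gives
\begin{align}
X&=-\eta PG^T\big(e+\sigma\xi_k+O(\eta)\big)+\eta^2W_k+O\big(\eta^2|e|+\eta^{11/4}\big),\label{eq:inc}\\
e_{k+1}-e_k&=-\eta H(e+\sigma\xi_k)+O(\eta^2),\label{eq:res}
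\end{align}
where $W_k$ is a bounded martingale difference.

\head{Step 2: The Residual Becomes Small.} Let $k_1=\lceil\eta^{-9/8}\rceil$. Up to step $k_1$ we have $P_k=I+O(\eta^{5/8})$. Given a small $\delta>0$, choose $\tau_0$ so that gradient flow at time $\tau_0$ is within $\delta$ of $\theta(0)$. By \eqref{eq:inc} and the inequalities of Doob and Gronwall, $\vartheta_k$ follows gradient flow up to step $k_0=\lfloor\tau_0/\eta\rfloor$. So $|\vartheta_{k_0}-\theta(0)|\le2\delta$ with probability tending to $1$. We condition on this event, and from then on also stop if $\vartheta_k$ leaves $U$.

Before stopping, $H\succeq cI$. Taylor's formula, \eqref{eq:res} and Young's inequality give
\[
\E\big[|e_{k+1}|^{60}\,\big|\,\text{past}\big]\le(1-2c\eta)|e_k|^{60}+C\eta^2|e_k|^{58}+C\eta^{60}\le(1-c\eta)|e_k|^{60}+C\eta^{31}.
\]
Therefore
\[
\E\big[|e_k|^{60};\ \text{not stopped before }k\big]\le C\delta^{60}\exp(-c\eta(k-k_0))+C\eta^{30}.
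\]
By \eqref{eq:inc}, the maximal displacement between steps $k_0$ and $k_1$ then has expectation at most $C\delta+o(1)$. Since $\delta$ is arbitrary, $\vartheta_{k_1}\to\theta(0)$ in probability.

For $k\ge k_1$, Markov's inequality bounds the probability that $|e_k|>\eta^{0.45}$ before stopping by $C\eta^3$. There are $O(\eta^{-2})$ steps. We may therefore also stop if $|e_k|>\eta^{0.45}$ for some $k\ge k_1$, an event whose probability tends to zero.

\head{Step 3: The Drift.} For $k\ge k_1$, write $\approx$ between two sequences if the partial sums of their difference, up to the stopping time, tend to zero uniformly in probability. We may discard terms that are uniformly $o(\eta^2)$. By Doob's inequality, we may also discard martingale differences that are uniformly $o(\eta)$.

Define
\[
B=PG^TH^{-1},\qquad \Pi=I-BG,\qquad \zeta_k=\vartheta_k-Be,
\]
and let $V_1,\dots,V_{nd}$ be the columns of $PG^T$. Primes denote derivatives in $\vartheta$ with $P$ held fixed. The change of $P$ in one step contributes $O(\eta^{7/4+0.45})$ to the increment of $\zeta$. So Taylor's formula gives
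\[
\zeta_{k+1}-\zeta_k\approx\Pi X-\tfrac12Be''[X,X]-B'[X]GX-B'[X]e .
\]
Since $\Pi PG^T=0$, equation \eqref{eq:inc} gives $\Pi X\approx0$. In the two quadratic terms we may replace $X$ by $-\eta\sigma PG^T\xi_k$ and then take conditional expectations. In the last term, the part that is linear in $\xi_k$ is a martingale difference of size $O(\eta^{1.45})$. Thus
\begin{equation}\label{eq:zeta}
\zeta_{k+1}-\zeta_k\approx-\eta^2\sigma^2\sum_\ell\Big(\tfrac12Be''[V_\ell,V_\ell]+B'[V_\ell]GV_\ell\Big)+\eta\,B'[PG^Te]\,e .
\end{equation}

We next average the last term. Each of its coordinates has the form $\eta\,e^TYe$, where $Y$ is a symmetric matrix depending smoothly on $(\vartheta,P)$. Let $S$ be the symmetric solution of $HS+SH=Y$. It is also smooth, since $H\succeq cI$. By \eqref{eq:res},
\[
e_{k+1}^TS_{k+1}e_{k+1}-e_k^TS_ke_k\approx-2\eta\,e^TSHe+\eta^2\sigma^2\tr(HSH)=-\eta\,e^TYe+\tfrac12\eta^2\sigma^2\tr(YH).
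\]
Here the change of $S$ contributes a martingale difference of size $O(\eta^{1.9})$ and a remainder $O(\eta^{2.35})$. The left side telescopes to $O(\eta^{0.9})$, so $\eta\,e^TYe\approx\frac12\eta^2\sigma^2\tr(YH)$. As $GV_\ell$ is the $\ell$-th column of $H$, this means
\[
\eta\,B'[PG^Te]\,e\approx\tfrac12\eta^2\sigma^2\sum_\ell B'[V_\ell]GV_\ell .
\]
Differentiating the identity $V_\ell=BGV_\ell$ in the direction $V_\ell$ gives
\[
Be''[V_\ell,V_\ell]+B'[V_\ell]GV_\ell=\Pi\,V_\ell'[V_\ell].
\]
Also $\sum_\ell V_\ell'[V_\ell]=\frac12P\nabla\tr H$, with $P$ held fixed in the gradient. Substituting into \eqref{eq:zeta},
\begin{equation}\label{eq:drift}
\zeta_{k+1}-\zeta_k\approx-\frac{\eta^2}2\cdot\frac{\sigma^2}2\,\Pi P\,\nabla\tr(GPG^T).
\end{equation}

\head{Step 4: The Second Moments.} For Adam, $v_k$ is a convex combination of $v_0$ and the vectors $g_j^2$ with $j<k$. The squares of the weights of the $g_j^2$ sum to at most $\eta^{7/4}$. By Azuma's inequality and a union bound, we may replace each $g_j^2$ by its conditional mean, with a uniform error $o_{\mathbb P}(1)$. For $j\ge k_1$, that mean is the diagonal of $\sigma^2D(\vartheta_j)^2$, up to $o(1)$. The steps before $k_1$ have total weight $o(1)$. In particular, the entries of $v_k$ do not leave $\mathcal I$.

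By \eqref{eq:drift}, and since $\zeta_k-\vartheta_k=O(\eta^{0.45})$, the vector $\vartheta_k$ changes by $o_{\mathbb P}(1)$ uniformly over all blocks of $\eta^{-15/8}$ consecutive steps. The total weight in $v_k$ of the terms older than one such block is $o(1)$. Hence, after one initial block,
\[
P_k=\big(\sigma D(\vartheta_k)\big)^{-1}+o_{\mathbb P}(1)
\]
uniformly in $k$. For $P=(\sigma D)^{-1}$ we have $\nabla\tr(GPG^T)=\frac2\sigma\nabla R$. The right side of \eqref{eq:drift} then equals $-\frac{\eta^2}2\Pi D^{-1}\nabla R$, which is $\eta^2/2$ times the vector field \eqref{eq:slow}. For SGD we have $P=I$ and $\Pi=\Pi_0$, which gives the other field in the proposition.

In both cases, $\vartheta_k$ satisfies the integral form of the limiting equation up to a uniform error $o_{\mathbb P}(1)$. The vector field is Lipschitz on $U$. By Gronwall's inequality, $\vartheta_k-\theta(t_k)\to0$ uniformly in probability for $k\ge k_1$, and the process does not leave $U$. Finally, $\theta_k=\vartheta_k+O(\eta)$ and $|e(\theta_k)|\le\eta^{0.45}+O(\eta)\le\eta^{2/5}$. \qed

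\end{document}
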